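\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Ibb}{\mathbb{I}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\ninf}[1]{\|#1\|_{\infty,\infty}}
\newcommand{\ld}{\lambda^{\dagger}}
\DeclareMathOperator{\tr}{Trace}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\diag}{diag}

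\title{A Short Primal Proof of Support Union Recovery\\ in Meta Sparse Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the support union recovery theorem of Banerjee and Honorio for meta-learning in sparse Principal Component Analysis. The known proof, which goes back to Lei and Vu, constructs a primal-dual witness. Ours only compares values of the objective. We take any maximiser, round it to a nearest rank-$k$ projector on the true support, and show that the rounding strictly increases the objective unless it changes nothing. One elementary inequality, used twice, gives the error bound, the support, the rank and uniqueness. As printed, the theorem has a misplaced constant in its lower bound on the penalty, and we show by a counterexample that this must be corrected. We prove the corrected theorem with the original rates, upper bounds on the penalty and success probability.
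\end{abstract}

\section{Introduction}\label{sec:intro}
Sparse principal component analysis (PCA) looks for a leading eigenspace of a covariance matrix that involves only a few of the $p$ variables. We call the projector onto this eigenspace the principal component (PC) matrix, and the variables involved its support. In the meta-learning problem of Banerjee and Honorio \cite{BH}, the data come from $m$ tasks, each with $n$ samples and its own random covariance matrix. Their main result \cite[Theorem 4.5]{BH} says that one convex program, applied to the pooled data, recovers the support of the underlying PC matrix.

\paragraph{Motivation.}
The program is the Fantope projection and selection estimator of Vu, Cho, Lei and Rohe \cite{VCLR}, who bounded its Frobenius error by a short comparison of objective values. Exact support recovery has needed more work. For a single eigenvector it has been proved with dual certificates \cite{AW,WBS,LSH}. Gu, Wang and Liu \cite{GWL} treat subspaces, but for a different estimator with a nonconvex penalty. The closest earlier work is Theorem~1 of Lei and Vu \cite{LV}, whose argument \cite{BH} follows. It is the only argument we know of that covers the present setting.

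That argument first solves the program restricted to the true support and takes an optimal dual variable. A subspace perturbation lemma shows that the restricted solution has rank $k$, and supplies a rotation close to the identity that carries the true subspace onto it. The rotation is used to extend the dual variable to all coordinates. One then checks that the extension is feasible, that the candidate subspace is invariant under the resulting matrix, and that it is the leading one. For uniqueness, Lei and Vu introduce a further, elastic net, version of the program. The proof below uses none of these steps.

\begin{table}[!ht]
\centering\small
\caption{Notation}
\begin{tabular}{llll}
\toprule
Notation & Description & Notation & Description\\
\midrule
$[a]$ & $\{1,\dots,a\}$ & $\inner AB$ & $\tr(A^TB)$\\
$A_{I,J}$ & Block with rows $I$ and columns $J$ & $\|A\|_F$ & $\inner AA^{1/2}$\\
$\supp(A)$ & $\{l:A_{l,l}\ne0\}$ & $\|A\|_{q,r}$ & $l_r$-norm of the $l_q$-norms of the rows\\
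$\lambda_l(A)$ & $l$-th largest eigenvalue & $\Ibb$, $e_l$ & Identity matrix, its $l$-th column\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
Sections \ref{sec:prelim} and \ref{sec:model} recall the model. Section \ref{sec:main} states the theorem and outlines the proof, which is given in full in Appendix \ref{app:proofs}. Its deterministic part needs only the spectral theorem and the Cauchy--Schwarz inequality. Its probabilistic part needs the scalar inequalities of Hoeffding and Bernstein. No result of \cite{BH,LV,VCLR} is assumed. Appendix \ref{app:comparisons} shows why the printed statement needs correcting, and that one of its two upper bounds on the penalty can be dropped.

Several ingredients are borrowed. Our first step is the curvature argument of \cite{VCLR}, where rounding to the leading eigenvectors also appears, as a way of post-processing the estimate. Splitting the $l_1$ norm along the support is standard \cite{NRWY}. The use of $\Sigma_{J^c,J}\Pi_{J,J}=0$ to control correlations across the support comes from \cite{LV}. What we add is the use of a projector rounded \emph{inside the true support} as a competitor to the maximiser.

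\section{Preliminaries}\label{sec:prelim}
Throughout, $1\le k<p$, and projectors are orthogonal. Note that a positive semi-definite matrix with support in $J$ vanishes outside $J\times J$.

\paragraph{Multivariate sub-Gaussian Distribution.}
The observations are sub-Gaussian once the tasks have been drawn.
\begin{definition}\label{def:subg}
Random vectors $X^{(i)}_j\in\real^p$, $i\in[m]$, $j\in[n]$, are sub-Gaussian with parameter $\sigma>0$ and random covariance matrices $\Sigma^{(1)},\dots,\Sigma^{(m)}$ if, conditionally on these matrices,
\begin{enumerate}
\item the vectors are independent, and $X^{(i)}_j$ has mean $0$ and covariance $\Sigma^{(i)}$;
\item each coordinate satisfies $\expec\exp(tX^{(i)}_{j,l})\le\exp(t^2\sigma^2\Sigma^{(i)}_{l,l}/2)$ for all $t\in\real$.
\end{enumerate}
\end{definition}

\paragraph{Problem Formulation.}
The $\Sigma^{(i)}$ are perturbations of a fixed covariance matrix $\Sigma$. From the observations we wish to find the support of the PC matrix of $\Sigma$. As in \cite{BH}, this set is called the support union.

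\section{The Meta-Learning Model}\label{sec:model}
Let $\Sigma=U\Lambda U^T$ be a spectral decomposition, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p\ge0$. The data follow Definition \ref{def:subg} with covariance matrices
\[
\Sigma^{(i)}=R^{(i)}U(\Lambda+D^{(i)})U^T(R^{(i)})^T,
\]
where $R^{(i)}$ and $D^{(i)}$ are random and $D^{(i)}$ is symmetric. The next two assumptions hold throughout.

\begin{assumption}[Uniqueness]
The spectral gap $\delta:=\lambda_k-\lambda_{k+1}$ is positive.
\end{assumption}
\begin{assumption}[Sparsity]
The projector $\Pi$ onto the $k$ leading eigenvectors of $\Sigma$ satisfies $\supp(\Pi)\subseteq J$. We write $s:=|J|$, so that $s\ge k$.
\end{assumption}

\subsection{The Improper Objective Function}
Pooling the tasks gives $S:=\frac1{nm}\sum_{i,j}X^{(i)}_j(X^{(i)}_j)^T$. For a penalty $\rho>0$, the estimator $\hat\Pi$ maximises the penalised predictive covariance
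\begin{equation}\label{eq:objective}
f(H):=\inner SH-\rho\|H\|_{1,1}\quad\text{over}\quad\Fcal^k:=\{H:0\preceq H\preceq\Ibb,\ \tr(H)=k\}.
\end{equation}
Since $f$ is continuous and concave and $\Fcal^k$ is compact and convex, the maximisers form a non-empty convex set.

\section{Support Union Recovery for the Auxiliary Tasks}\label{sec:main}
We first limit the size of the perturbations, and the correlation between the variables in $J$ and the rest. The latter condition is due to \cite{LV}.

\begin{assumption}\label{as:tasks}
The pairs $(R^{(i)},D^{(i)})$ are independent and identically distributed, and $R^{(i)}$ is independent of $D^{(i)}$. For some constants $C_R\ge0$ and $L>0$,
\begin{enumerate}
\item $\expec\|R^{(i)}-\Ibb\|_{1,\infty}^2\le C_R/p$, and $\|R^{(i)}-\Ibb\|_{1,\infty}\le C_R$ almost surely;
\item $\expec D^{(i)}=0$, and $\lambda_1(D^{(i)})<L$ almost surely.
\end{enumerate}
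\end{assumption}
\begin{assumption}\label{as:lcc}
With $\gamma:=\|\Sigma_{J^c,J}\|_{2,\infty}$, we have $\theta:=8s\gamma/\delta<1$.
\end{assumption}

As in \cite{BH}, put $\ld:=2(C_R+1)^2(\lambda_1+L)$ and
\[
\rho_1:=4\ld\sqrt{\frac{\log p}{m}}+\frac{C_R}{p}\lambda_1+2\sqrt{\frac{C_R}{p}}\,\lambda_1,
\qquad
\rho_2:=16\sqrt{2\sigma^4\ld\frac{\log(p+1)}{nm}}.
\]
We also set
\[
\beta:=\frac{2-\theta}{2+\theta}\in(1/3,1],\qquad \kappa:=\min\{\sqrt{\ld},\,5\sigma^2\}.
\]
Randomness enters the proof only through the following tail bound, proved in Appendix \ref{app:tail}.

\begin{lemma}\label{lem:tail}
Under Assumption \ref{as:tasks}, if $nm\ge\log(p+1)$, then $\ninf{S-\Sigma}\le(1+\kappa)\max\{\rho_1,\rho_2\}$ with probability at least $1-\frac2{p^2}-\frac1{2(p+1)^2}$.
\end{lemma}

\begin{theorem}[Support Union Recovery]\label{thm:main}
Suppose that Assumptions \ref{as:tasks} and \ref{as:lcc} hold. Put $\alpha:=\beta/(1+\kappa)\in(0,1)$ and $C_\pi:=4s/\delta$. If
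\begin{equation}\label{eq:window}
\frac{\max\{\rho_1,\rho_2\}}{\alpha}<\rho<\min\left\{\frac{\delta\min_{j\in J}\Pi_{j,j}}{16s},\ \frac{\delta^2}{4s(\delta+8\lambda_1)}\right\},
\end{equation}
then with probability at least $1-\frac2{p^2}-\frac1{2(p+1)^2}$ the maximiser $\hat\Pi$ of \eqref{eq:objective} is unique, is a rank-$k$ projector, and satisfies
\[
1.\ \ \supp(\hat\Pi)=J,\qquad\qquad 2.\ \ \ninf{\hat\Pi-\Pi}\le\|\hat\Pi-\Pi\|_F\le C_\pi\rho.
\]
\end{theorem}

\begin{remark}[The correction]
The lower bound is printed in \cite{BH} as $\alpha\max\{\rho_1,\rho_2\}<\rho$, for some $\alpha\in(0,1)$. The proof there needs $\rho\ge\ninf{S-\Sigma}/(1-\theta)$, so $\alpha$ belongs in the denominator, as it is in \cite[Theorem 5.3]{BH} and \cite[Theorem 2]{LV}. Appendix \ref{app:printed} shows that the printed version is false, and that $\alpha$ cannot be an absolute constant in either position. Our $\alpha$ exceeds $1/(3+15\sigma^2)$, whatever the other parameters are.
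\end{remark}

\begin{remark}[The hypotheses]
Where the hypotheses of \cite{BH} and its proof differ, we follow the proof. The independence of $R^{(i)}$ and $D^{(i)}$ is stated only in the proof. The norm of $R^{(i)}-\Ibb$ is printed as $\|\cdot\|_{\infty,1}$ and used as $\|\cdot\|_{1,\infty}$; Appendix \ref{app:printed} rules out the former. Finally, Definition 2.1 of \cite{BH} normalises a coordinate by its variance, whereas its Definition A.2 and its proof use the standard deviation. Both readings are covered here. Indeed, $\Sigma^{(i)}_{l,l}\le\ld/2$ by Appendix \ref{app:tail}, so the first reading implies our Definition \ref{def:subg} with $\sigma^2\ld/2$ in place of $\sigma^2$. This only changes the value of $\alpha$.
\end{remark}

\subsection{Sketch of Proof for Theorem \ref{thm:main}}
The theorem follows quickly from Lemma \ref{lem:tail} and a deterministic statement.

\begin{proposition}\label{prop:det}
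Let $S$ be any symmetric matrix. If
\[
\ninf{S-\Sigma}\le\beta\rho\qquad\text{and}\qquad0<\rho<\frac{\delta^2}{4s(\delta+8\lambda_1)},
\]
then \eqref{eq:objective} has a unique maximiser $\hat\Pi$. It is a rank-$k$ projector with $\supp(\hat\Pi)\subseteq J$ and $\|\hat\Pi-\Pi\|_F\le4\rho s/\delta$.
\end{proposition}

Lei and Vu reach this conclusion with $1-\theta$ in place of $\beta$. Since $1-\theta\le\beta$, their condition implies ours.

To see the idea, let $H$ be a maximiser, let $P$ be a rank-$k$ projector supported in $J$, and put $d=k-\inner PH$. For the two choices of $P$ below, moving from $H$ to $P$ gains about $\delta d$ from the spectral gap and loses at most $2\rho s\|(P-H)_{J,J}\|_F$.
\begin{enumerate}
\item For $P=\Pi$, this norm is at most $\sqrt{2d}$. Hence $d$ is small, and $H$ is close to $\Pi$.
\item For $P$ the projector onto the $k$ leading eigenvectors of $H_{J,J}$, the norm is at most $2d$. The loss is now linear in $d$, with a smaller coefficient than the gain. Hence $d=0$ and $H=P$.
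\item Every maximiser is therefore a rank-$k$ projector, and a convex set of such projectors is a single point.
\end{enumerate}

\section{Future Studies}
Proposition \ref{prop:det} sees the data only through $\ninf{S-\Sigma}$, so tail bounds for dependent or incomplete observations can take the place of Lemma \ref{lem:tail}. Because the argument never forms a subgradient, it may also be useful for penalties whose dual certificates are hard to construct. We have not pursued this.

\appendix
\section{Technical Desiderata}
For a symmetric matrix $A$ and a rank-$r$ projector $P$, Ky Fan's inequality \cite{Fan} states that
\begin{equation}\label{eq:fan}
\inner AP\le\lambda_1(A)+\dots+\lambda_r(A).
\end{equation}
It holds because, in an orthonormal eigenbasis of $A$, the diagonal entries of $P$ lie in $[0,1]$ and sum to $r$.

We also use two textbook inequalities. Let $Y_1,\dots,Y_N$ be independent real random variables, let $Z=\frac1N\sum_i(Y_i-\expec Y_i)$, and let $x>0$.
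\begin{itemize}
\item \emph{Hoeffding} \cite[Theorem 2.8]{BLM}. If $|Y_i|\le b/2$ for all $i$, then $\prob(|Z|>x)\le2e^{-2Nx^2/b^2}$.
\item \emph{Bernstein} \cite[Theorem 2.10]{BLM}. If $\expec|Y_i|^q\le\frac{q!}2\nu b^{q-2}$ for all $i$ and all integers $q\ge2$, then $\prob\big(|Z|>\sqrt{2\nu x/N}+bx/N\big)\le2e^{-x}$.
\end{itemize}

\section{Proofs of Main Results}\label{app:proofs}
\subsection{Proof of Theorem \ref{thm:main}}\label{app:thm}
\begin{proof}
By \eqref{eq:window}, $4\ld\sqrt{(\log p)/m}<\rho<\delta\le\ld$, so $m>16\log p\ge\log(p+1)$. Lemma \ref{lem:tail} then gives $\ninf{S-\Sigma}\le(1+\kappa)\alpha\rho=\beta\rho$ with the stated probability. On this event, Proposition \ref{prop:det} gives every claim except $J\subseteq\supp(\hat\Pi)$. For $j\in J$, the first upper bound in \eqref{eq:window} gives $\hat\Pi_{j,j}\ge\Pi_{j,j}-4\rho s/\delta>0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:det}}
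Write $w:=\ninf{S-\Sigma}$ and $\tau:=(\rho+w)s$. For a rank-$k$ projector $P$, define
\[
\gap(P):=\min_{\|u\|_2=1,\ Pu=u}u^T\Sigma u\ -\max_{\|v\|_2=1,\ Pv=0}v^T\Sigma v.
\]
In particular, $\gap(\Pi)=\delta$.

\begin{lemma}\label{lem:compare}
Let $H\in\Fcal^k$, let $P$ be a rank-$k$ projector supported in $J$, and put $d:=k-\inner PH$.
\begin{enumerate}
\item[(a)] $\|P-H\|_F^2\le2d$.
\item[(b)] If $P_{J,J}$ commutes with $\Sigma_{J,J}$ or with $H_{J,J}$, and $\gamma\|P-\Pi\|_F\le\rho-w$, then
\[
f(P)-f(H)\ge\gap(P)\,d-\tau\|(P-H)_{J,J}\|_F.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), expand the square and use $\|H\|_F^2\le\tr(H)=k=\|P\|_F^2$.

For (b), let $h$ be the sum of the absolute values of the entries of $H$ outside $J\times J$. Treating the entries outside and inside $J\times J$ separately gives
\begin{equation}\label{eq:penalty}
f(P)-f(H)\ge\inner\Sigma{P-H}+(\rho-w)h-\tau\|(P-H)_{J,J}\|_F,
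\end{equation}
where we used $\|A\|_{1,1}\le s\|A\|_F$ for $s\times s$ matrices $A$. Next, with $P^\perp:=\Ibb-P$,
\[
P-H=P(\Ibb-H)P-P^\perp HP^\perp-P^\perp HP-PHP^\perp.
\]
The matrices $P(\Ibb-H)P$ and $P^\perp HP^\perp$ are positive semi-definite with trace $d$. Their ranges lie in the range and the kernel of $P$, respectively. Hence
\begin{equation}\label{eq:gain}
\inner\Sigma{P-H}\ge\gap(P)\,d-2\inner\Sigma{P^\perp HP}.
\end{equation}
In blocks, the last inner product is
\[
\inner\Sigma{P^\perp HP}=\tr\big(\Sigma_{J,J}(\Ibb-P_{J,J})H_{J,J}P_{J,J}\big)+\inner{\Sigma_{J^c,J}P_{J,J}}{H_{J^c,J}}.
\]
The trace vanishes under either commutation hypothesis, since $(\Ibb-P_{J,J})P_{J,J}=0$. Also, $\Sigma\Pi=\Pi\Sigma$ gives $\Sigma_{J^c,J}\Pi_{J,J}=0$. By Cauchy--Schwarz, the entries of $\Sigma_{J^c,J}P_{J,J}=\Sigma_{J^c,J}(P-\Pi)_{J,J}$ are therefore at most $\gamma\|P-\Pi\|_F\le\rho-w$ in absolute value. As $2\|H_{J^c,J}\|_{1,1}\le h$, we obtain $2\inner\Sigma{P^\perp HP}\le(\rho-w)h$. Together with \eqref{eq:penalty} and \eqref{eq:gain}, this proves (b).
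\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:det}]
Put $\epsilon:=2\tau/\delta$. Since $w\le\rho$, we have $\epsilon\le4\rho s/\delta<1$. The two hypotheses give
\begin{equation}\label{eq:hyp}
2\gamma\epsilon=\frac\theta2(\rho+w)\le\rho-w,
\qquad
2\tau+8\lambda_1\epsilon^2\le4\rho s\Big(1+\frac{8\lambda_1}\delta\Big)<\delta.
\end{equation}
Let $H$ be any maximiser of \eqref{eq:objective}.

\medskip\noindent\textsc{Step 1: comparison with $\Pi$.}
Let $d_0:=k-\inner\Pi H$. Since $\Pi_{J,J}$ commutes with $\Sigma_{J,J}$, Lemma \ref{lem:compare} gives $0\ge f(\Pi)-f(H)\ge\delta d_0-\tau\sqrt{2d_0}$. This yields the error bound
\[
\|H-\Pi\|_F\le\sqrt{2d_0}\le\epsilon\le4\rho s/\delta.
\]

\noindent\textsc{Step 2: comparison with the rounding of $H$.}
Let $1\ge a_1\ge\dots\ge a_s\ge0$ be the eigenvalues of $H_{J,J}$. Let $P$ be the projector onto orthonormal eigenvectors for $a_1,\dots,a_k$, extended by zeros outside $J\times J$. Then $d:=k-\inner PH=\sum_{l\le k}(1-a_l)$. Since $\sum_la_l\le k$,
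\begin{equation}\label{eq:linear}
\|(P-H)_{J,J}\|_F\le\sum_{l\le k}(1-a_l)+\sum_{l>k}a_l\le2d.
\end{equation}
By \eqref{eq:fan} applied to $H_{J,J}$ and $\Pi_{J,J}$, we have $d\le d_0$. Hence $\|P-\Pi\|_F\le\sqrt{2d}+\sqrt{2d_0}\le2\epsilon$. As $P_{J,J}$ commutes with $H_{J,J}$, the first part of \eqref{eq:hyp} lets us apply Lemma \ref{lem:compare}(b). With \eqref{eq:linear}, it gives
\begin{equation}\label{eq:round}
0\ge f(P)-f(H)\ge(\gap(P)-2\tau)\,d.
\end{equation}
For unit vectors with $Pu=u$ and $Pv=0$, both $\|(\Ibb-\Pi)u\|_2$ and $\|\Pi v\|_2$ are at most $\|P-\Pi\|_F\le2\epsilon$. Since $\lambda_k\Pi\preceq\Sigma\preceq\lambda_{k+1}\Ibb+\lambda_1\Pi$, the second part of \eqref{eq:hyp} gives
\begin{equation}\label{eq:gap}
\gap(P)\ge\lambda_k(1-4\epsilon^2)-\lambda_{k+1}-4\lambda_1\epsilon^2\ge\delta-8\lambda_1\epsilon^2>2\tau.
\end{equation}
So \eqref{eq:round} forces $d=0$, and $H=P$ by Lemma \ref{lem:compare}(a).

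\medskip\noindent\textsc{Step 3: uniqueness.}
Every maximiser is thus a rank-$k$ projector supported in $J$. The maximisers form a convex subset of the sphere $\|H\|_F^2=k$, so there is only one.
\end{proof}

\subsection{Proof of Lemma \ref{lem:tail}}\label{app:tail}
\begin{proof}
The rows of $R^{(i)}$ have Euclidean norm at most $1+C_R$, and $\Lambda+D^{(i)}\preceq(\lambda_1+L)\Ibb$. So the diagonal entries of $\Sigma^{(i)}$ are at most $\ld/2$. As $\Sigma^{(i)}$ is a covariance matrix, $\ninf{\Sigma^{(i)}}\le\ld/2$. Put $\bar\Sigma:=\frac1m\sum_i\Sigma^{(i)}$. As in \cite{BH}, we split the error into
\[
S-\Sigma=(\expec\bar\Sigma-\Sigma)+(\bar\Sigma-\expec\bar\Sigma)+(S-\bar\Sigma).
\]

\noindent\textsc{Term 1.}
Let $\Delta:=R^{(1)}-\Ibb$ and $r:=\|\Delta\|_{2,\infty}\le\|\Delta\|_{1,\infty}$. Since $D^{(1)}$ is centred and independent of $R^{(1)}$, the first term equals $\expec[\Delta\Sigma+\Sigma\Delta^T+\Delta\Sigma\Delta^T]$. Its entries are bounded in absolute value by
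\[
\lambda_1\expec[2r+r^2]\le\lambda_1\big(2\sqrt{C_R/p}+C_R/p\big).
\]

\noindent\textsc{Term 2.}
By Hoeffding's inequality, a given entry exceeds $4\ld\sqrt{(\log p)/m}$ in absolute value with probability at most $2p^{-32}$. A union bound and Term 1 give $\ninf{\bar\Sigma-\Sigma}\le\rho_1$, except with probability at most $2/p^2$.

\medskip\noindent\textsc{Term 3.}
Condition on $\Sigma^{(1)},\dots,\Sigma^{(m)}$, and put $b:=\sigma^2\ld$ and $z:=\log(p+1)/(nm)\le1$. Each coordinate $X$ of an observation satisfies $\prob(X^2>y)\le2e^{-y/b}$ by the Chernoff bound. Integrating gives $\expec X^{2q}\le2\,q!\,b^q$. By Cauchy--Schwarz, a product $Y$ of two coordinates satisfies $\expec|Y|^q\le2\,q!\,b^q$ too. Apply Bernstein's inequality with $N=nm$, $\nu=4b^2$ and $x=5\log(p+1)$ to each of the $p(p+1)/2$ entries on or above the diagonal. Except with probability at most $p(p+1)^{-4}\le\frac1{2(p+1)^2}$,
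\[
\ninf{S-\bar\Sigma}\le b\big(\sqrt{40z}+5z\big)\le12\sigma^2\ld\sqrt z.
\]
The right-hand side is at most $\sqrt{\ld}\rho_2$. It is also at most $5\sigma^2\rho_1$, because $z\le2(\log p)/m$. Hence it is at most $\kappa\max\{\rho_1,\rho_2\}$. Removing the conditioning and adding the bound on $\ninf{\bar\Sigma-\Sigma}$ proves the lemma.
\end{proof}

\section{Comparisons}\label{app:comparisons}
The proof of Theorem \ref{thm:main} does not depend on this appendix.

\subsection{Comparison With the Printed Statement}\label{app:printed}
\paragraph{The constant $\alpha$.}
Fix any $K>0$. We show that the theorem fails if its lower bound is replaced by $K\max\{\rho_1,\rho_2\}<\rho$. The case $K=1$ refutes the printed statement for all $\alpha\in(0,1)$ at once.

Take $p=2$, $k=n=1$, $J=\{1\}$ and $\Sigma=\diag(2t,t)$ with $t\ge1$. Let $R^{(i)}=\Ibb$, $D^{(i)}=0$, $C_R=0$ and $L=t$. Then $\theta=0$, $\ld=6t$, and the upper bound in \eqref{eq:window} is $t/68$. Let the observations be independent copies of
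\[
\big(\sqrt{20mt}\,\xi\zeta_1,\ \sqrt t\,\zeta_2\big),
\]
where $\zeta_1,\zeta_2$ are uniform signs, $\xi$ is Bernoulli with mean $1/(10m)$, and the three are independent. Their covariance is $\Sigma$, and they are sub-Gaussian with $\sigma^2=10m$ under either normalisation. We have
\[
\rho_1/t=24\sqrt{(\log2)/m},\qquad\rho_2/t=16\sqrt{1200\,m(\log3)/t}.
\]
Choosing first $m$ and then $t$ large gives $K\max\{\rho_1,\rho_2\}<\rho:=t/100$. With probability at least $9/10$, all $m$ copies of $\xi$ vanish. Then $S=\diag(0,t)$ and $\hat\Pi=e_2e_2^T$. So $J$ is recovered with probability at most $1/10$, whereas the claimed probability is at least $4/9$.

\paragraph{The norm of $R^{(i)}-\Ibb$.}
With $\|\cdot\|_{\infty,1}$ in Assumption \ref{as:tasks}, no $\alpha$ independent of $p$ would work. Take Gaussian data, $k=1$, $J=\{1\}$, $\Sigma=\Ibb+e_1e_1^T$, $D^{(i)}=0$, $L=1$ and $R^{(i)}=\Ibb+2p^{-1/2}e_2(1,\dots,1)$. Then $\|R^{(i)}-\Ibb\|_{\infty,1}=2/\sqrt p$, so $C_R=4$ is allowed. As $m\to\infty$, $\max\{\rho_1,\rho_2\}$ tends to $8/p+8/\sqrt p$, which is arbitrarily small for large $p$. Yet $\Sigma^{(i)}_{2,2}>5$ and $\Sigma^{(i)}_{1,1}=2$. With probability tending to one, $f(e_2e_2^T)>f(e_1e_1^T)$, and $e_1e_1^T$ is the only feasible matrix with support $J$.

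\subsection{The Second Upper Bound Is Redundant}
The bound on $\rho$ involving $\lambda_1$ appears in both \cite{BH} and \cite{LV}. A different estimate of $\gap(P)$ removes it.

\begin{proposition}
Proposition \ref{prop:det} remains true with $\rho<\delta/(16s)$ as its upper bound on $\rho$. Consequently, the second term of the minimum in \eqref{eq:window} can be deleted.
\end{proposition}
\begin{proof}
Now $\tau<\delta/8$ and $\epsilon<1/4$, and only the conclusion $\gap(P)>2\tau$ of \eqref{eq:gap} needs a new proof. Put $g:=\inner\Sigma{\Pi-P}\ge0$. For unit vectors with $Pu=u$ and $Pv=0$, apply \eqref{eq:fan} to the projectors $P-uu^T$ and $P+vv^T$. This gives $u^T\Sigma u\ge\lambda_k-g$ and $v^T\Sigma v\le\lambda_{k+1}+g$, so $\gap(P)\ge\delta-2g$. By \eqref{eq:round}, $f(P)-f(H)\ge-2gd$. By \eqref{eq:penalty} for the pair $(\Pi,P)$, we have $f(\Pi)-f(P)\ge g-2\tau\epsilon$. Adding these and using $2d\le\epsilon^2<1/2$, we get
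\[
0\ge f(\Pi)-f(H)\ge(1-2d)g-2\tau\epsilon\ge(g-\tau)/2.
\]
Hence $g\le\tau$ and $\gap(P)\ge\delta-2\tau>2\tau$. Finally, the first upper bound in \eqref{eq:window} implies $\rho<\delta/(16s)$ because $\Pi_{j,j}\le1$, so the proof in Appendix \ref{app:thm} goes through with that bound alone.
\end{proof}

\end{document}
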